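# Limits of Layerwise Smoothing for Estimating Edge Probabilities in Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to estimate the edge probabilities of a multi-layer network is to smooth each layer separately and then average over similar layers. We determine the best accuracy of this strategy for Lipschitz multi-layer graphons with $n$ nodes, $K\le n^3/\log^{15}n$ layers and uniform latent positions. Each layer may supply polynomially many arbitrary $[0,1]$-valued estimates, the convex weights may depend on all the data, and running time is unrestricted. The optimal mean squared error has order $\min\{\log n/n,K^{-2/3}\}$, whereas a joint estimator attains $O\{(n^2K)^{-2/5}\}$. For $K=o\{(n/\log n)^{3/2}\}$, the other layers do not improve even the leading constant. If all layers share one probability matrix and $K=o(n^2/\log^2n)$, the optimal error of the strategy is asymptotic to $(2n/\log n+4K)^{-1}$. We also find the exact asymptotic bias–variance frontier for one layer. In particular, worst-case squared bias $o(\log n/n)$ forces a worst-case variance asymptotically as large as that of the raw adjacency matrix.

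*Keywords:* Multi-layer networks; Graphon; Neighborhood smoothing; Lower bound; Bias–variance trade-off

## 1. Introduction

Trade, brain and social networks are often recorded in many layers on a common set of nodes. Such data contain two kinds of repetition: similar nodes within a layer, and similar layers. An estimator of the edge probabilities should profit from both.

For a single network generated by a Lipschitz graphon, the minimax mean squared error has order $\log n/n$ (Gao et al., 2015; see also Klopp et al., 2017). The neighborhood smoother of Zhang et al. (2017) attains $(\log n/n)^{1/2}$ in polynomial time. He et al. (2026) give each layer a latent position and propose multi-layer neighborhood smoothing (MNS), which applies that smoother within each layer and averages the results over layers judged to be similar. They report the rate $\{\log n/(nK)\}^{1/3}$ for $(n/\log n)^{1/2}\lesssim K\lesssim n^2\log n$. For larger $K$ they report a rate close to $1/n$, which they interpret as a floor inherited from the single-layer problem. They leave lower bounds open.

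Guo et al. (2026) refine MNS iteratively and also use $\log n/n$ as their benchmark. Song and Olhede (2026) fit one partition of the nodes to all layers, and Pensky (2019) treats layers ordered in time. The single-layer lower bound does not apply to any of these multi-layer problems, since the extra layers carry extra information.

We ask how far the design of MNS can be pushed if its single-layer smoother and its rule for weighting layers are both replaced by the best possible ones. One would expect undersmoothing to work: keep the bias of each layer small, and let the average remove the variance. Failures of one-shot averaging are known for particular local estimators in convex optimization and principal component analysis (Shamir et al., 2014; Garber et al., 2017). Bias–variance bounds valid for all estimators were developed by Low (1995) and by Derumigny and Schmidt-Hieber (2023). The latter show that small bias inflates the variance polynomially in sparse Gaussian models, which is the closest precedent for our results. We know of no such result for graphons, or for averages with arbitrary data-dependent weights.

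Our contributions are as follows. First, for $K\le n^3/\log^{15}n$, the optimal rate of smoothing followed by convex averaging is the better of two rates: that of using only the target layer, and that of averaging unsmoothed layers. Combining the two steps gains nothing in order, and for $K=n^\gamma$ with $1/2<\gamma<3$ it loses a power of $n$ against joint estimation. Second, we find the exact constant when $K=o\{(n/\log n)^{3/2}\}$, and for identically distributed layers when $K=o(n^2/\log^2n)$. Finally, we explain these results through the exact asymptotic bias–variance frontier of Lipschitz graphon estimation.

## 2. Methodology

### 2.1 Layerwise estimators for multi-layer networks

We use the model of He et al. (2026), without self-loops. The latent positions $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_K$ are independent and uniform on $[0,1]$. Given these, the edges $A^l_{ij}$, $i<j$, are independent Bernoulli variables with means
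$$P^l_{ij}=f(\xi_i,\xi_j,\eta_l).$$

Put $N=\binom n2$. We identify a symmetric matrix with zero diagonal with its vector of $N$ upper entries. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to this vector, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ refer to the matrix, and $\circ$ is the entrywise product. We fix a target layer $k$ and use the loss
$$\mathrm{err}(Q)=\|Q-P^k\|^2/N .$$

**Definition 1 (Layerwise estimator).** Fix a constant $a\ge1$. A *dictionary* is a family of maps $\Phi_{l,j}:\{0,1\}^N\to[0,1]^N$, with $l\le K$ and $j\le n^a$. Its *hull* is the random set
$$\mathcal H=\mathrm{conv}\{\Phi_{l,j}(A^l):l\le K,\ j\le n^a\}.$$
An estimator of $P^k$ is *layerwise* if, for some dictionary, it always takes its value in $\mathcal H$.

MNS is layerwise when ties in the node distance are broken within each layer, so that the node neighborhoods have a common size. Indeed, let $\Phi_{l,j}$ be the symmetrized smoother of Zhang et al. (2017) with $j$ neighbors. Then the symmetrized MNS estimator is $|\mathcal N^k|^{-1}\sum_{l\in\mathcal N^k}\Phi_{l,j}(A^l)$, where $\mathcal N^k$ is the selected set of layers.

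The definition also allows any other single-layer method with values in $[0,1]$, any distance between layers, and any tuning of the two bandwidths from the full data.

### 2.2 Two least favorable graphons

Both examples have the same form. Cut the node axis into $r_1$ equal cells and the layer axis into $r$ equal cells. For $0<\omega<1/2$, let $\psi(y)=\min\{1,y/\omega,(1-y)/\omega\}$, and put $\theta(u)=\psi(r_1u\bmod1)$ and $\tau(w)=\psi(rw\bmod 1)$. Set
$$f(u,v,w)=\tfrac12\{1+\varepsilon\,\tau(w)\theta(u)\theta(v)\,h(u,v,w)\},\tag{1}$$
where $h$ takes the values $\pm1$, is symmetric in $(u,v)$, and is constant on products of cells.

Since $\psi(0)=\psi(1)=0$, the function $f$ is Lipschitz in each argument with constant $\varepsilon\max(r_1,r)/(2\omega)$. Write $\theta_i=\theta(\xi_i)$ and $\tau_l=\tau(\eta_l)$. The cell containing $\xi_i$ is independent of $\theta_i$, and $E\theta_i^2\ge1-2\omega$. Throughout,
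$$b_n=\frac{\log n}{2n},\qquad b=\min\{b_n,K^{-2/3}\}.$$

**Graphon 1** gives the exact constants. Fix $0<\kappa<1$ and let $\varepsilon^2=4(1-\kappa)b_n$. Take $r=2^d$ with
$$r\ge \sqrt n/\log^2n,\qquad \varepsilon r\to0,\tag{2}$$
and put $r_1=2r$ and $\omega=\sqrt{\varepsilon r}$. Label the node cells by $(x,z)\in\{\pm1\}\times\mathbb F_2^d$ and the layer cells by $t\in\mathbb F_2^d$. Define
$$h(u,v,w)=x(u)x(v)\,\Gamma^{t(w)}_{z(u)z(v)},\qquad \Gamma^t_{zz'}=(-1)^{z\cdot z'+t\cdot(z+z')}.$$
Each $\Gamma^t$ is a Hadamard matrix, so its operator norm is $\sqrt r$. Distinct $\Gamma^t$ are orthogonal in the Frobenius inner product. The Lipschitz constant of $f$ tends to zero. The *homogeneous version* of Graphon 1 has $\tau\equiv1$ and $t\equiv0$.

**Graphon 2** gives the rate for all $K\le n^3/\log^{15}n$. Let $\varepsilon=c_0\sqrt b$ for a small constant $c_0$, and put
$$r=\lceil b^{-1/2}\rceil,\quad d=\lfloor(\log_2n)/10\rfloor,\quad q=\lceil n^{1/10}\rceil,\quad r_1=q2^d,\quad\omega=1/8 .$$
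For large $n$ we have $r_1\le r\le n$, and the Lipschitz constant is at most $8c_0$. Label the node cells by a group $g\in[q]$ and signs $(x^1,\dots,x^d)\in\{\pm1\}^d$. Label the layer cells by $t\in[r]$.

Choose symmetric colorings $\chi_t:[q]^2\to[d]$ with two properties. In every row, each color appears at most $2q/d$ times. In every row, any two of the colorings agree at most $2q/d$ times. Such colorings exist for large $n$, because independent uniform colorings violate each of these polynomially many conditions with probability at most $e^{-q/(3d)}$. Define
$$h(u,v,w)=x^\alpha(u)x^\alpha(v),\qquad \alpha=\chi_{t(w)}(g(u),g(v)).$$

## 3. Theoretical properties

**Definition 2 (Lipschitz families).** Fix $L>0$. Let $\mathcal F$ consist of the functions $f:[0,1]^3\to[0,1]$ that are symmetric in the first two arguments and $L$-Lipschitz in each argument. Let $\mathcal F_0$ consist of those that do not depend on the third argument. For $\mathcal G\in\{\mathcal F,\mathcal F_0\}$, put
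$$R(\mathcal G)=\inf_{\hat P\text{ layerwise}}\ \sup_{f\in\mathcal G}E\,\mathrm{err}(\hat P).$$

Both families lie in the piecewise Lipschitz family of He et al. (2026), so our lower bounds apply there too. Limits are taken as $n\to\infty$, with $K=K_n$.

**Theorem 1.** *Let $K\le n^3/\log^{15}n$. There are constants $c,C>0$, depending only on $L$, such that the following hold for large $n$.*

1. *The layerwise risk satisfies*
$$c\min\Big\{\frac{\log n}n,K^{-2/3}\Big\}\le R(\mathcal F)\le C\min\Big\{\frac{\log n}n,K^{-2/3}\Big\}.$$
2. *If $K=o\{(n/\log n)^{3/2}\}$, then $R(\mathcal F)=\{1+o(1)\}\log n/(2n)$, and this is attained by an estimator that uses only $A^k$.*
3. *There is an estimator, not required to be layerwise, with $\sup_{f\in\mathcal F}E\,\mathrm{err}(\hat P)\le C(n^2K)^{-2/5}$.*

Part 3 is a routine entropy bound, included for comparison. The point of part 2 is that the risk stays at its value for $K=1$ until $K$ is almost $n^{3/2}$. Omitting logarithms, the rates compare as follows.

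| $K$ | Reported for MNS | Best layerwise | Joint estimator of part 3 |
|---|---|---|---|
| $n^{1/2}$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1}$ |
| $n$ | $n^{-2/3}$ | $n^{-1}$ | $n^{-6/5}$ |
| $n^{3/2}$ | $n^{-5/6}$ | $n^{-1}$ | $n^{-7/5}$ |
| $n^{2}$ | $n^{-1}$ | $n^{-4/3}$ | $n^{-8/5}$ |

Thus $\log n/n$ is not a floor for the model. It is a floor for layerwise estimators, up to $K\asymp(n/\log n)^{3/2}$. When the layers share one probability matrix, the whole transition can be described exactly.

**Theorem 2.** *If $K=o(n^2/\log^2n)$, then*
$$R(\mathcal F_0)=\frac{1+o(1)}{2n/\log n+4K}.$$

Smoothing one layer gives precision (inverse risk) $2n/\log n$, and averaging raw layers gives precision $4K$. Theorem 2 says that the best combination only adds these precisions.

We prove the lower bounds of Theorems 1 and 2 in a stronger form. They hold for $E\min_{Q\in\mathcal H}\mathrm{err}(Q)$, so the weights may be chosen by an oracle who knows $P^k$. They also hold when the dictionary is chosen with knowledge of $f$ and of all the layer positions.

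The last theorem shows why undersmoothing fails. Take $K=1$. For any map $\Phi:\{0,1\}^N\to\mathbb R^N$, define the worst-case squared bias and variance by
$$B(\Phi)=\sup_{f\in\mathcal F_0}\frac{E\|E(\Phi\mid\xi)-P\|^2}{N},\qquad V(\Phi)=\sup_{f\in\mathcal F_0}\frac{E\|\Phi-E(\Phi\mid\xi)\|^2}{N}.$$

**Theorem 3.** *Uniformly over all such maps,*
$$\sqrt{B(\Phi)/b_n}+2\sqrt{V(\Phi)}\ge1-o(1).$$
*Conversely, for each $\lambda\in[0,1]$ there is a map with $B\le\{1+o(1)\}(1-\lambda)^2b_n$ and $V\le\lambda^2/4+o(1)$.*

In particular, $B=o(\log n/n)$ forces $V\ge1/4-o(1)$, and $1/4$ is the variance of $\Phi(A)=A$. This effect is caused by the positions being latent. If they were observed, a histogram with $n^{3/4}$ bins per axis would have $B=O(n^{-3/2})$ and $V=O(n^{-1/2})$.

## 4. Proofs

For a graphon of the form (1), write
$$2P^l-1=\varepsilon S^l,\qquad Y^l=2A^l-1=\varepsilon S^l+W^l .$$
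The entries of $S^l$ lie in $[-1,1]$. Given the latent positions, the entries of all the $W^l$ are independent and centered, and each ranges over an interval of length 2.

In Lemmas 1, 3 and 5 we condition on $\eta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^2n}$ for large $n$. All such bounds are uniform in $\eta$, in the layer $l$, and in the map $\Psi$ that appears.

The idea is that a function of one layer can correlate with the target signal only by retaining that layer's noise. The first lemma turns this property into a hyperplane separating $P^k$ from the whole hull.

**Lemma 1.** *Suppose that $\varepsilon\to0$ and $K\le n^3$, and put $\sigma^2=E(S^k_{12})^2$. Let $\rho^l\in[0,1]^N$ be functions of $\xi$ that vanish identically for all but $m$ layers, where $m=o(N/\log^2n)$. Suppose that, for every $l$ and every map $\Psi$ into $[-1,1]^N$,*
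$$\langle\Psi(Y^l),\,S^k-\varepsilon\rho^l\circ Y^l\rangle\le\delta\varepsilon N\quad\text{w.o.p.}\tag{3}$$
*Then, for every dictionary, with probability $1-o(1)$,*
$$\min_{Q\in\mathcal H}\mathrm{err}(Q)\ge\frac{\varepsilon^2\{\sigma^2-\delta-o(1)\}_+^2}{4(1+\varepsilon^2m)}.$$

*Proof.* Let $T=S^k-\varepsilon\sum_l\rho^l\circ W^l$. For $\Psi=2\Phi_{l,j}(A^l)-1$,
$$\langle\Psi,T\rangle=\langle\Psi,S^k-\varepsilon\rho^l\circ Y^l\rangle+\varepsilon^2\langle\Psi,\rho^l\circ S^l\rangle-\varepsilon\sum_{l'\ne l}\langle\Psi,\rho^{l'}\circ W^{l'}\rangle .$$
The first term is bounded by (3), and the second is at most $\varepsilon^2N$. Given $\xi$ and $Y^l$, Hoeffding's inequality bounds the third by $\varepsilon\sqrt{mN}\log n=o(\varepsilon N)$ w.o.p. A union bound over $(l,j)$ and convexity give, with probability $1-o(1)$,
$$\langle2Q-1,T\rangle\le\{\delta+o(1)\}\varepsilon N\quad\text{for all }Q\in\mathcal H .$$

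The same Hoeffding bound, with the bounded differences inequality for $\|S^k\|^2$, gives $\langle2P^k-1,T\rangle\ge\{\sigma^2-o(1)\}\varepsilon N$ with probability $1-o(1)$.

Given $\xi$, the entries of $T$ are independent. Their second moments are at most $1+\varepsilon^2m$, and their fourth moments are at most $C(1+\varepsilon^2m)^2$. By Chebyshev's inequality, $\|T\|^2\le\{1+o(1)\}N(1+\varepsilon^2m)$ with probability $1-o(1)$. The result follows from $2\|P^k-Q\|\,\|T\|\ge\langle2P^k-2Q,T\rangle$. ∎

To verify (3) for Graphon 1, we need a bound on Rademacher quadratic forms with the correct leading constant.

**Lemma 2.** *Let $Q$ be symmetric with zero diagonal and $\|Q\|_{\rm op}=O(\log^{-2}n)$. For independent uniform signs $y_i$,*
$$E\exp\Big(\sum_{i<j}Q_{ij}y_iy_j\Big)\le\exp[\{1+o(1)\}\|Q\|^2/2].$$

*Proof.* Let $Q_-$ be the lower triangular part of $Q$, so that $\|Q_-\|_F=\|Q\|$. Repeated halving of the index set writes $Q_-$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $Q$ on disjoint rows and disjoint columns. Hence $\|Q_-\|_{\rm op}=O(1/\log n)$.

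Write $U=\sum_jy_j(Q_-y)_j$ for the quadratic form, and put $Z=\sum_j(Q_-y)_j^2$. Revealing the signs in order gives $Ee^{pU-p^2Z/2}\le1$ for every $p$. Take $p'=\log n$ and $1/p+1/p'=1$. Hölder's inequality gives $Ee^U\le(Ee^{pp'Z/2})^{1/p'}$.

For a standard Gaussian vector $g$, the inequality $\cosh s\le e^{s^2/2}$ gives
$$Ee^{pp'Z/2}=Ee^{\sqrt{pp'}\,g^{\rm T}Q_-y}\le\det(I-pp'Q_-Q_-^{\rm T})^{-1/2}\le\exp\Big\{\frac{pp'\|Q\|^2}{2(1-pp'\|Q_-\|_{\rm op}^2)}\Big\}.$$
Since $p\to1$ and $pp'\|Q_-\|^2_{\rm op}\to0$, the claim follows. ∎

The next proof uses a second moment in which the noise is conditioned to be typical, a device of Perry et al. (2020); see also Niles-Weed and Zadik (2020). We apply it to a vector-valued weight, because we need to control a correlation of size $\varepsilon$ up to an error $\delta\varepsilon$.

**Lemma 3.** *Consider Graphon 1 or its homogeneous version, and fix $0<\delta<1$. Let*
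$$\rho=E(S^l_{12}S^k_{12})=\tau_l\tau_k(E\theta_1^2)^2\,1\{t(\eta_l)=t(\eta_k)\}.$$
*For every map $\Psi$ into $\mathbb R^N$,*
$$\langle\Psi(Y^l),S^k-\varepsilon\rho Y^l\rangle\le\delta\varepsilon\sqrt N\,\|\Psi(Y^l)\|\quad\text{w.o.p.}$$

*Proof.* Write $Y=Y^l$, $G=S^l$, $H=S^k$ and $X=H-\varepsilon\rho Y$. After rescaling $\Psi$, it suffices to show that $\langle\Psi,X\rangle\le\delta\varepsilon N$ w.o.p. whenever $\|\Psi\|\le\sqrt N$.

*Step 1: reduction to two copies.* By the Chernoff, Hoeffding and bounded differences inequalities, the following hold w.o.p.:
$$\max_z\#\{i:z_i=z\}\le\frac{2n}r,\quad\langle G,Y\rangle\le\varepsilon\|G\|^2+n\log n,\quad\langle H,Y\rangle\ge\varepsilon N(\rho-n^{-1/4}).\tag{4}$$
Let $\mathcal E$ be the set of $(\xi,Y)$ on which (4) holds and $\langle\Psi,X\rangle>\delta\varepsilon N$. We must bound $\mathrm{pr}(\mathcal E)$.

Let $E_0$ denote expectation over uniform $Y\in\{\pm1\}^N$. The likelihood ratio with respect to this law is $\Lambda_\xi=\prod_e(1+\varepsilon G_eY_e)$, where $e$ runs over pairs of nodes. Put
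$$p(Y)=E_\xi(\Lambda_\xi1_{\mathcal E}),\qquad v(Y)=E_\xi(\Lambda_\xi1_{\mathcal E}X).$$
Then $\langle\Psi,v\rangle\ge\delta\varepsilon Np$, so $\|v\|^2\ge\delta^2\varepsilon^2Np^2$.

Let $\xi'$ be an independent copy of $\xi$, and mark the corresponding quantities by primes. Let $\nu$ be the measure on $(\xi,\xi',Y)$ with density $\Lambda_\xi\Lambda_{\xi'}1_{\mathcal E}1_{\mathcal E'}$ with respect to the product of the uniform laws. Its total mass $|\nu|$ satisfies
$$|\nu|=E_0p^2\ge\mathrm{pr}(\mathcal E)^2,\qquad\int\langle X,X'\rangle\,d\nu=E_0\|v\|^2\ge\delta^2\varepsilon^2N|\nu|.\tag{5}$$

On the support of $\nu$, the last inequality in (4) gives
$$\langle X,X'\rangle\le\langle H,H'\rangle-\varepsilon^2N(\rho^2-2n^{-1/4}).$$
Define $\mathcal D=\{\langle H,H'\rangle>\varepsilon^2N(\rho^2+\delta^2/2)\}$. Outside $\mathcal D$ we have $\langle X,X'\rangle\le\frac34\delta^2\varepsilon^2N$ for large $n$, and everywhere $\langle X,X'\rangle\le4N$. Hence (5) yields
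$$\mathrm{pr}(\mathcal E)^2\le16\,\nu(\mathcal D)/(\delta\varepsilon)^2.$$
It remains to show that $\nu(\mathcal D)\le e^{-c\log^2n}$.

*Step 2: the overlap matrix.* Call $(z_i,z_i')$ the *type* of node $i$. A type is *heavy* if more than $n/(r\log^8n)$ nodes have it. Let $M=\mu n$ be the number of nodes of heavy type. By (4), no type has more than $2n/r$ nodes.

Apart from its diagonal, each of $G\circ G'$ and $H\circ H'$ has the form $DZ(\Gamma^t\otimes\Gamma^t)Z^{\rm T}D$. Here $Z$ is the node-by-type incidence matrix, and $D$ is diagonal with entries in $[-1,1]$. The Kronecker product has operator norm $r$. The restriction of $Z$ to a set of nodes has squared operator norm equal to the largest type count in that set.

Split the nodes into those of heavy type and the rest. Each block other than the heavy–heavy block then has operator norm at most
$$r\Big(\frac{2n}r\cdot\frac n{r\log^8n}\Big)^{1/2}=\frac{\sqrt2\,n}{\log^4n}.$$
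The heavy–heavy block is $M\times M$, with entries in $[-1,1]$. Therefore
$$\|G\circ G'\|_{\rm op},\ \|H\circ H'\|_{\rm op}\le n\{\mu+O(\log^{-4}n)\},\qquad\langle G,G'\rangle\le N\{\mu^2+O(\log^{-4}n)\}.\tag{6}$$

*Step 3: the case $\mu\le\log^{-3}n$.* Drop the restrictions on $Y$ and integrate it out. Since $\log(1+s)\le s-s^2/2+s^3/3$ and $\varepsilon^6N\to0$,
$$E_0\Lambda_\xi\Lambda_{\xi'}=\prod_e(1+\varepsilon^2G_eG_e')\le\exp\{\varepsilon^2\langle G,G'\rangle-\tfrac12\varepsilon^4\|G\circ G'\|^2+o(1)\}.$$
With $\lambda=\delta^2/2$, we also have
$$1_{\mathcal D}\le\exp\{\lambda\varepsilon^2\langle H,H'\rangle-\lambda\varepsilon^4N(\rho^2+\lambda)\}.$$

Condition on all $z_i,z_i',\theta_i,\theta_i'$. These determine $\mu$, the first event in (4), the norm $\|G\circ G'\|$, and the sum $U=\sum_eG_eH_eG_e'H_e'$. The quantity $\varepsilon^2(\langle G,G'\rangle+\lambda\langle H,H'\rangle)$ is a quadratic form in the independent signs $y_i=x_ix_i'$. By (6), its matrix $Q$ has operator norm $O(\log^{-2}n)$, and
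$$\|Q\|^2\le\varepsilon^4(\|G\circ G'\|^2+2\lambda U+\lambda^2N).$$
Lemma 2 now gives
$$\nu(\mathcal D,\ \mu\le\log^{-3}n)\le\exp[-\varepsilon^4N\{\lambda^2/2-o(1)\}]\;E\exp\{\lambda\varepsilon^4(U-N\rho^2)\}.$$

The sum $U$ has mean $N\rho^2$ and changes by at most $2n$ when one pair $(\xi_i,\xi_i')$ changes. The last expectation is therefore at most $\exp(C\varepsilon^8n^3)=1+o(1)$. Since $\varepsilon^4N\asymp\log^2n$, this case contributes at most $e^{-c\log^2n}$.

*Step 4: the case $\mu>\log^{-3}n$.* For any $\zeta\in[0,1]$, the second inequality in (4) gives
$$\log\Lambda_\xi\le(1-\zeta)\varepsilon\langle G,Y\rangle+(\zeta-\tfrac12)\varepsilon^2\|G\|^2+O(n^{2/3}).$$
Add the same bound for $\xi'$ and use $E_0e^{\langle u,Y\rangle}\le e^{\|u\|^2/2}$. This gives
$$\log E_0(\Lambda_\xi\Lambda_{\xi'}1_{\mathcal E}1_{\mathcal E'})\le\zeta^2\varepsilon^2N+(1-\zeta)^2\varepsilon^2\langle G,G'\rangle+O(n^{2/3}).$$
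Take $\zeta=\mu^2/(1+\mu^2)$, for which $\zeta^2+(1-\zeta)^2\mu^2=\zeta\le\mu/2$. By (6) and $\varepsilon^2N\le(1-\kappa)n\log n$, the right side is at most $\frac12\{1-\kappa+o(1)\}M\log n$.

Under the uniform law, the types are independent and uniform on $r^2$ values. At most $s=\lceil r\log^8n\rceil$ types are heavy. By (2), a given value $M>n/\log^3n$ therefore has probability at most
$$r^{2s}\binom nM\Big(\frac s{r^2}\Big)^M\le\exp[-\tfrac12\{1-o(1)\}M\log n].$$
Summing over $M$ gives
$$\nu(\mu>\log^{-3}n)\le\sum_{M>n/\log^3n}\exp[-\{\kappa/2-o(1)\}M\log n]\le e^{-\sqrt n}.$$
Together with Step 3, this proves the lemma. ∎

Step 3 needs $\varepsilon^4N$ to be large, which fails for the smaller amplitudes needed when $K$ is large. For Graphon 2 we work directly with the posterior distribution, using two published results.

* **Eldan et al. (2022, Theorem 1).** If $x\in\{\pm1\}^n$ has law proportional to $\exp(x^{\rm T}Jx/2)$ with $0\preceq J\prec I$, then every $F$ satisfies $(1-\|J\|_{\rm op})\mathrm{var}(F)\le\sum_iE\,\mathrm{var}(F\mid x_{-i})$.
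* **Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13).** Let $X$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $s_*$, whose variances sum to at most $s^2$ in each row. Then $\mathrm{pr}(\|X\|_{\rm op}>Cs+t)\le n\exp\{-t^2/(Cs_*^2)\}$ for a universal constant $C$.

**Lemma 4.** *Let $J$ and $\Psi$ be symmetric with zero diagonal, and suppose $\|J\|_{\rm op}\le\beta\le1/4$. Let $x\in\{\pm1\}^n$ have law proportional to $\exp(x^{\rm T}Jx/2)$. For $p=2,4,8,\dots$,*
$$\Big\|\sum_{i<j}\Psi_{ij}x_ix_j-\langle\Psi,J\rangle\Big\|_{L^p}\le C(p^2+\beta^2\sqrt n)\|\Psi\| .$$

*Proof.* Let $x^{(i)}$ be $x$ with coordinate $i$ flipped, and put $|\nabla F|^2=\sum_i\{F(x)-F(x^{(i)})\}^2$. Adding $\beta I$ to $J$ does not change the law. Hence
$$\mathrm{var}(F)\le2\sum_iE\,\mathrm{var}(F\mid x_{-i})\le2E\sum_i\{F(x)-F(x^{(i)})\}_+^2.\tag{7}$$

We use the standard passage from (7) to moments (cf. Aida and Stroock, 1994). For centered $F$, applying (7) to $|F|^{p/2}$ and using Hölder's inequality gives
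$$\|F\|_{L^p}^2\le\|F\|_{L^{p/2}}^2+\tfrac12p^2\|\nabla F\|_{L^p}^2.$$
Iterating from $p=2$ gives $\|F-EF\|_{L^p}\le Cp\|\nabla F\|_{L^p}$ for every $F$.

Since $Ex=0$ by symmetry, it follows that $\|v^{\rm T}x\|_{L^p}\le Cp|v|$ for every vector $v$. For $F=\sum_{i<j}\Psi_{ij}x_ix_j$ we have $|\nabla F|^2=4\sum_i(\Psi x)_i^2$. Therefore
$$\|F-EF\|_{L^p}\le Cp^2\|\Psi\|.$$

It remains to bound $EF-\langle\Psi,J\rangle$. Let $\Sigma=Exx^{\rm T}$. The first inequality in (7), applied to linear functions, gives $\|\Sigma\|_{\rm op}\le2$. For $i\ne j$,
$$\Sigma_{ij}=E[\tanh\{(Jx)_i\}x_j]=(J\Sigma)_{ij}+\Delta_{ij},$$
where $\Delta_{ij}=E(g_ix_j)$ and $|g_i|\le|(Jx)_i|^3/3$. The rows of $J$ have length at most $\beta$, so
$$\sum_j\Delta_{ij}^2\le\|\Sigma\|_{\rm op}Eg_i^2\le C\beta^6.$$
Consequently $\|\Sigma-I\|_F\le2\|J\|_F+\|\Delta\|_F\le C\beta\sqrt n$. Using the identity a second time,
$$\|\Sigma-I-J\|_F\le\|J(\Sigma-I)\|_F+\|\Delta\|_F\le C\beta^2\sqrt n .$$
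The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 5.** *Let $K\le n^3/\log^{15}n$, and let $c_0$ be sufficiently small. Then Graphon 2 satisfies (3) with $\delta=1/4$ and*
$$\rho^l_{ij}=\tau_k\tau_l\theta_i^2\theta_j^2\,1\{t(\eta_l)=t(\eta_k)\}.$$

*Proof.* Give the pair $ij$ the color $c^l_{ij}=\chi_{t(\eta_l)}(g_i,g_j)$ in layer $l$. W.o.p. every group has at most $2n/q$ nodes. On this event, each node lies in at most $4n/d$ pairs of each color in a given layer. Also, layers in different cells give the same color to at most $2n^2/d$ pairs.

Condition on $Y^l$ and on all $g_i,\theta_i$. For $y=\pm1$ we have $1+sy=\sqrt{1-s^2}\,e^{y\,\mathrm{artanh}\,s}$. Hence the vectors $x^\alpha=(x^\alpha_i)_{i\le n}$ are conditionally independent, and $x^\alpha$ has the law in Lemma 4 with matrix
$$J^\alpha_{ij}=Y^l_{ij}\,\mathrm{artanh}(\varepsilon\tau_l\theta_i\theta_j)\,1\{c^l_{ij}=\alpha\}.$$

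Given $\xi$, the entries of $J^\alpha$ are independent and bounded by $2\varepsilon$, and their means are bounded by $2\varepsilon^2$. At most $4n/d$ entries in each row are nonzero. The mean of $J^\alpha$ thus has operator norm at most $8\varepsilon^2n/d$. By the bound of Bandeira and van Handel, w.o.p.
$$\max_\alpha\|J^\alpha\|_{\rm op}\le\beta:=C\varepsilon\sqrt{n/d}\le C'c_0\le1/4 .$$
This event is determined by the conditioning variables.

Put $\Psi^\alpha_{ij}=\Psi_{ij}\tau_k\theta_i\theta_j1\{c^k_{ij}=\alpha\}$. Then
$$\langle\Psi,S^k\rangle=\sum_\alpha\sum_{i<j}\Psi^\alpha_{ij}x^\alpha_ix^\alpha_j,\qquad\sum_\alpha\|\Psi^\alpha\|\le\sqrt{dN}.$$
Apply Lemma 4 with $p\asymp\log^2n$, sum over $\alpha$, and use Markov's inequality. W.o.p.,
$$\Big|\langle\Psi,S^k\rangle-\sum_\alpha\langle\Psi^\alpha,J^\alpha\rangle\Big|\le C(\log^4n+\beta^2\sqrt n)\sqrt{dN}\le\{o(1)+C''c_0\}\varepsilon N.$$
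The last step uses $\varepsilon n\ge c_0\log^5n$.

Only pairs with $c^l_{ij}=c^k_{ij}$ contribute to $\sum_\alpha\langle\Psi^\alpha,J^\alpha\rangle$. If layers $l$ and $k$ lie in different cells, this sum is $O(\varepsilon N/d)$. If they lie in the same cell, it equals $\varepsilon\langle\Psi,\rho^l\circ Y^l\rangle+O(\varepsilon^3N)$. Taking $C''c_0<1/4$ proves (3). ∎

The upper bounds use the mixture estimator of Yang and Barron (1999).

**Lemma 6.** *There is a map $\Phi^*:\{0,1\}^N\to[0,1]^N$ such that*
$$\sup_{f\in\mathcal F}E\,\mathrm{err}\{\Phi^*(A^k)\}\le\bar b_n,\qquad \bar b_n=\{1+o(1)\}b_n.$$
*For $K\le n^3/\log^{15}n$, there is also an estimator based on all layers whose risk over $\mathcal F$ is at most $C(n^2K)^{-2/5}$.*

*Proof.* Consider any independent Bernoulli observations with mean vector $P$, and a finite set $\mathcal Q$ of candidate mean vectors. Flip each observation independently with probability $\pi<1/2$. This replaces each mean $s$ by $\pi+(1-2\pi)s$.

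Order the observations. Predict each from its predecessors, using the uniform mixture of the flipped candidate laws. The Kullback–Leibler divergence from the true flipped law to this mixture is at most
$$\log|\mathcal Q|+\frac{(1-2\pi)^2}{\pi(1-\pi)}\min_{Q\in\mathcal Q}\|P-Q\|^2.$$
By the chain rule and Pinsker's inequality, the divergence is at least twice the expected total squared error of the predicted means. Undo the affine change and average over the flips. This gives a $[0,1]$-valued estimator with
$$E\|\hat P-P\|^2\le\frac{\log|\mathcal Q|}{2(1-2\pi)^2}+\frac1\pi\min_{Q\in\mathcal Q}\|P-Q\|^2.\tag{8}$$

For $j=2,3$, every $[0,1]$-valued function on $[0,1]^j$ that is $L$-Lipschitz in each argument lies within $C/r$ of one of $e^{Cr^j}$ functions that are constant on a grid of side $1/r$. To see this, round the values at the cell centers to multiples of $1/r$. Neighboring cells then differ by at most $L+1$ steps.

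For one layer, take all these functions and all assignments of nodes to cells. Then $\log|\mathcal Q|\le n\log r+Cr^2$. With $r=\lceil\sqrt n\rceil$ and $\pi=(\log n)^{-1/2}$, dividing (8) by $N$ gives the first claim.

For all layers together, $\log|\mathcal Q|\le(n+K)\log r+Cr^3$. Take $r=\lceil(n^2K)^{1/5}\rceil$ and $\pi=1/4$. In the stated range, $(n+K)\log r=O(r^3)$. Dividing (8) by $NK$ bounds the average risk over layers by $C(n^2K)^{-2/5}$. Averaging the estimator over permutations of the layers gives the same bound for each layer. ∎

**Proof of Theorem 1.** Part 3 is contained in Lemma 6.

*Upper bounds.* The estimator $\Phi^*(A^k)$ is layerwise, so $R(\mathcal F)\le\bar b_n$.

Next let $\mathcal H=\mathrm{conv}\{A^1,\dots,A^K\}$. This hull contains the average of the $A^l$ with $|\eta_l-\eta_k|\le K^{-1/3}$. That average has squared bias at most $L^2K^{-2/3}$. The number of its terms stochastically dominates $1+\mathrm{Bin}(K-1,K^{-1/3})$, so its expected variance is at most $K^{-2/3}/4$.

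Project the joint estimator of Lemma 6 onto $\mathcal H$. The result is layerwise. Since projection onto a convex set is a contraction, its risk is at most
$$C(n^2K)^{-2/5}+CK^{-2/3}\le C'K^{-2/3}.$$

*Lower bound in part 1.* Use Graphon 2, with $c_0$ as in Lemma 5 and $8c_0\le L$. Let $m$ be the number of layers in the cell of $\eta_k$. Since $K\le b^{-3/2}$, we have $Em\le1+K/r\le2/b$. With probability at least $1/2$, therefore, both $m\le8/b$ and $\tau_k=1$.

On this event, $m=o(N/\log^2n)$, $\varepsilon^2m\le8c_0^2$ and $\sigma^2\ge9/16$. Lemmas 1 and 5 give $E\min_{Q\in\mathcal H}\mathrm{err}(Q)\ge cb$ for every dictionary.

*Lower bound in part 2.* Use Graphon 1. The assumption on $K$ says that $K\varepsilon^3\to0$. Choose a power of two
$$r\asymp\varepsilon^{-1}\max\{(K\varepsilon^3)^{1/2},1/\log n\}.$$
Then (2) holds, and $\varepsilon^2Em\le\varepsilon^2(1+K/r)\to0$.

With probability $1-o(1)$ we thus have $\tau_k=1$, $\sigma^2=1-o(1)$ and $\varepsilon^2m=o(1)$. Lemma 3 verifies (3), with $\rho^l$ a constant vector. Lemma 1 gives
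$$E\min_{Q\in\mathcal H}\mathrm{err}(Q)\ge\{1-o(1)\}(1-\delta)^2(1-\kappa)b_n .$$
Since $\delta$ and $\kappa$ are arbitrary, the proof is complete. ∎

**Proof of Theorem 2.** For the lower bound, use the homogeneous version of Graphon 1 with $r\asymp\sqrt n/\log n$. Lemmas 1 and 3, with $m=K$, give
$$E\min_{Q\in\mathcal H}\mathrm{err}(Q)\ge\frac{\{1-o(1)\}(1-\delta)^2}{\{(1-\kappa)b_n\}^{-1}+4K}.$$
Again $\delta$ and $\kappa$ are arbitrary.

For the upper bound, put $\Phi_\lambda(A)=\lambda A+(1-\lambda)\Phi^*(A)$. Fix $f\in\mathcal F_0$, and let $B_*$ and $V_*$ be the squared bias and variance of $\Phi^*$ at $f$. Then $B_*+V_*\le\bar b_n$. The squared bias and variance of $\Phi_\lambda$ at $f$ are at most
$$(1-\lambda)^2B_*\quad\text{and}\quad\{\lambda/2+(1-\lambda)\sqrt{V_*}\}^2,\tag{9}$$
respectively.

The layers are independent and identically distributed given $\xi$. The layerwise estimator $K^{-1}\sum_l\Phi_\lambda(A^l)$ therefore has risk at most
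$$(1-\lambda)^2\bar b_n+\frac{\lambda^2}{4K}+\frac{\lambda\bar b_n^{1/2}}K .$$
At $\lambda=4K\bar b_n/(1+4K\bar b_n)$, this equals $(1+4\bar b_n^{1/2})/(\bar b_n^{-1}+4K)$. ∎

**Proof of Theorem 3.** The converse statement follows from (9).

For the lower bound, use the homogeneous version of Graphon 1 as above, and put $\Psi=2\Phi-1$. We always have $\langle\Psi,Y\rangle\le\sqrt N\|\Psi\|$. Apply Lemma 3. On its exceptional event, use $\|S-\varepsilon\rho Y\|\le2\sqrt N$ and the Cauchy–Schwarz inequality. For large $n$, uniformly in $\Phi$,
$$E\langle\Psi,S\rangle\le(1+2\delta)\varepsilon\,(N\,E\|\Psi\|^2)^{1/2}\le(1+2\delta)\varepsilon N(\varepsilon+2\sqrt B+2\sqrt V).$$
On the other hand,
$$E\langle\Psi,S\rangle=E\langle E(\Psi\mid\xi),S\rangle\ge\varepsilon\sigma^2N-2N\sqrt B,$$
where $\sigma^2=1-o(1)$. Combining these and dividing by $\varepsilon N$ gives
$$1-o(1)\le\{1+o(1)\}\sqrt{\frac{B}{(1-\kappa)b_n}}+2(1+2\delta)\sqrt V .$$
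Since $\delta$ and $\kappa$ are arbitrary, the result follows. ∎

## 5. Discussion

We have found the optimal rate of layerwise estimation for Lipschitz multi-layer graphons with $K\le n^3/\log^{15}n$, and the exact constant in two regimes. Better smoothers, better layer distances and better tuning cannot pass these bounds. To pass them, a method must leave the class in Definition 1, for example by using several layers to decide which nodes are alike. The common partition of Song and Olhede (2026) and the iterations of Guo et al. (2026) do this. So does the pooled node distance that appears in the proofs of He et al. (2026), though not in their algorithm.

Several questions remain. Our upper bounds use estimators that are not computationally efficient, and the best efficient layerwise estimator may be less accurate. We have not determined the constant in Theorem 1 for $K\gtrsim(n/\log n)^{3/2}$. Definition 1 does not cover cross-layer weights that vary from row to row, and the lower bounds use dense graphons. It would be of interest to know the corresponding limits for such weights and for sparse networks.

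## References

Aida, S., Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 75–86.

Bandeira, A. S., van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2479–2506.

Derumigny, A., Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51, 1510–1533.

Eldan, R., Koehler, F., Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 1035–1051.

Gao, C., Lu, Y., Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43, 2624–2652.

Garber, D., Shamir, O., Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. arXiv:1702.08169.

Guo, D., Li, D., Wang, J., Zhou, W.-X. (2026). Connection probabilities estimation in multi-layer networks via iterative neighborhood smoothing. arXiv:2602.21490.

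He, Y., Huang, Z., Jing, B., Li, D. (2026). Joint estimation of edge probabilities for multi-layer networks via neighborhood smoothing. arXiv:2601.20219.

Klopp, O., Tsybakov, A. B., Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45, 316–354.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23, 824–835.

Niles-Weed, J., Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *Advances in Neural Information Processing Systems* 33.

Pensky, M. (2019). Dynamic network models and graphon estimation. *Ann. Statist.* 47, 2378–2403.

Perry, A., Wein, A. S., Bandeira, A. S. (2020). Statistical limits of spiked tensor models. *Ann. Inst. Henri Poincaré Probab. Stat.* 56, 230–264.

Shamir, O., Srebro, N., Zhang, T. (2014). Communication efficient distributed optimization using an approximate Newton-type method. arXiv:1312.7853.

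Song, Y., Olhede, S. C. (2026). Joint estimation of sparse multilayer networks via graph limits. arXiv:2608.14536.

Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.

Zhang, Y., Levina, E., Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104, 771–783.
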